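\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\dyr}{\dot y_{\mathrm{ref}}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Funnel Control for Nonlinear Observables of Langevin Dynamics on Closed Manifolds: The Trackable Region}
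\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which expectations $\E[\xi(X_t)]$ of an overdamped Langevin process can be tracked with prescribed performance when the potential is unknown. The state space is a closed manifold, the potential and the vector $\xi$ of observables are smooth, and the input is a bias potential which is linear in $\xi$. Funnels are Lipschitz, with width bounded away from zero. The high-gain matrix of such a system always degenerates for some laws. We identify the obstruction to funnel control as an explicit compact set $\Sigma$, which is determined by the second-order maxima of linear combinations of the observables and is independent of the potential. Every funnel which stays away from $\Sigma$ is feasible, with a gain that is polynomial in the forces and in the speed of the funnel. For generic $\xi$, no larger open region is trackable by proportional error feedback with any nonnegative gain. For the empirical mean of finitely many replicas, a given $C^1$ funnel and generic $\xi$, a sufficiently steep funnel controller succeeds almost surely from all admissible initial data whenever any controller does. Finally, if the temperature is a second input, then one model-free controller tracks every Lipschitz reference in the convex hull of the range of $\xi$.
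\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper we ask which ensemble averages of a Langevin process can be steered by feedback without knowledge of its potential energy. The natural tool is the funnel controller of~\cite{IRS02}, which raises a proportional gain when the tracking error approaches a prescribed bound. It was applied to the mean of an Ornstein--Uhlenbeck process in~\cite{Ber21}. Motivated by the sampling of metastable molecular systems, Berger and N\"uske~\cite{BN22} proved feasibility for the mean $\E[X_t]$ of Langevin dynamics on $\R^d$, under inequalities which couple the potential, the reference and the design parameters. They left open the treatment of other outputs and the search for less restrictive conditions.

The outputs of interest in molecular simulation are averages $\E[\xi(X_t)]$ of nonlinear observables, such as functions of dihedral angles or orientational order parameters. For them a new difficulty appears. The input acts on the derivative of the output through the matrix
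\[
G(t)=\big(\E[\langle\nabla\xi_i,\nabla\xi_j\rangle(X_t)]\big)_{i,j},
\]
which is constant in the setting of~\cite{BN22}. In general $G$ is singular whenever the law is concentrated on the critical points of a nontrivial linear combination of the observables, and a large input drives the law towards exactly such points. So the system has no uniform relative degree, and the high-gain property on which the theory of funnel control rests~\cite{BIR21} is not available.

We resolve this difficulty on closed manifolds, where every observable has critical points. For a unit vector $n$, take the points at which $n^\top\xi$ has vanishing gradient and negative semidefinite Hessian, and form the convex hull of their images under $\xi$. The union of these hulls over $n$ is the \emph{trapping set} $\Sigma$. For smooth potentials and observables, and Lipschitz funnels whose width is bounded away from zero, we prove the following.
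\begin{enumerate}[(1)]
\item Funnel control is feasible away from $\Sigma$, for every potential, every speed of the reference and every initial law inside the funnel. The gain obeys a polynomial bound (Theorem~\ref{Thm:main}). In particular, strict saddle points are no obstruction, although $G$ degenerates there.
\item For generic $\xi$, the complement of $\Sigma$ is the largest open set in which all funnels are feasible. No choice of a nonnegative proportional gain enlarges it (Theorem~\ref{Thm:exact}).
\item If the output is the empirical mean of $N$ replicas, then a sufficiently steep gain gives almost sure feasibility away from $\Sigma$ once $N$ exceeds an explicit bound. For any $N\ge1$, a given $C^1$ funnel and generic $\xi$, this controller succeeds from all admissible initial data whenever any controller does (Theorem~\ref{Thm:finite}).
\item If the controller may also raise the temperature, then the obstruction disappears, and every reference in the convex hull of the range of $\xi$ can be tracked (Theorem~\ref{Thm:heat}).
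\end{enumerate}

Related work avoids the degeneracy or uses a model. In deterministic prescribed performance control, critical points of the constraint function are kept away from the boundary of the admissible set by an invexity assumption~\cite{MLBD24}. The Fokker--Planck equation with a prescribed first moment is analyzed in~\cite{ENS17}. Moment guided diffusion~\cite{MGD26} prescribes nonlinear moments exactly by solving linear systems with the matrix $G$, and for general time-dependent moments the existence of a solution is assumed there. The feedback laws of~\cite{KMP26} are local and computed from the model, and the almost sure invariance results of~\cite{WTAH25} also require the model.

The principle that noise prevents convergence to unstable points is classical~\cite{Pem90} and has been used for navigation in~\cite{Ela26}. Here the escape has to take place before the error reaches the funnel boundary, while the feedback itself moves the unstable point. The key observation is that this motion is common to all realizations, so that it cannot undo their spreading. The design in (4) is inspired by simulated annealing~\cite{HKS89}.

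Section~\ref{Sec:problem} formulates the problem and defines $\Sigma$, and Section~\ref{Sec:sol} provides local solutions. Results (1)--(4) are proved in Sections~\ref{Sec:feas}--\ref{Sec:heat}. Section~\ref{Sec:ex} applies the criterion to several families of observables, and Section~\ref{Sec:concl} lists what remains open.

\paragraph{Nomenclature}
$\Sp$ is the unit sphere of $\R^m$ and $\T=\R/2\pi\mathbb{Z}$. The symbols $\nabla$, $\nabla^2$ and $\Delta$ denote the Riemannian gradient, Hessian and Laplacian, and $\lambda_{\max}$ is the largest eigenvalue. $W^{1,\infty}$ is the space of bounded Lipschitz functions. We write $\E_x$ for the expectation of a process started at $x$. Constants $c,C>0$ may change from line to line.

\section{Problem statement}\label{Sec:problem}

\subsection{System class}

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. Let $V\in C^\infty(M,\R)$ be the unknown potential and $\xi\in C^\infty(M,\R^m)$ a vector of observables. For $v\in\R^m$ we set $f_v:=v^\top\xi$. We consider
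\begin{equation}\label{eq:sde}
\rd X_t=-\nabla\big(V-f_{u(t)}\big)(X_t)\,\rd t+\sqrt2\,\rd B_t,\qquad y(t)=\E[\xi(X_t)].
\end{equation}
This means that $X$ is the diffusion with generator $\cL^{u(t)}$, where
\[
\cL^v\phi=\Delta\phi-\langle\nabla V,\nabla\phi\rangle+\langle\nabla f_v,\nabla\phi\rangle .
\]
A quadratic bias $\frac12(\xi-u)^\top A(\xi-u)$, as used in~\cite{BN22} for $\xi(x)=x$, takes this form after adding $\frac12\xi^\top A\xi$ to $V$ and renaming $Au$. The output lies in $\cK:=\conv\xi(M)$, whose diameter we denote by $\ell$. By It\^o's formula,
\begin{equation}\label{eq:ydot}
\dot y(t)=\E[\cL^0\xi(X_t)]+G(t)u(t).
\end{equation}

Some of our statements concern generic observables. Fix an embedding of $M$ into a Euclidean space, and let $\cP_J$ be the space of restrictions to $M$ of $\R^m$-valued polynomials of degree at most $3J$. By Hermite interpolation, its elements realize arbitrary $2$-jets at any $J$ distinct points. A property holds for \emph{generic} $\xi$ if, for every smooth $\xi_0$ and every sufficiently large $J$, it holds for $\xi=\xi_0+\zeta$ for Lebesgue almost every $\zeta\in\cP_J$.

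\subsection{Control objective}

A \emph{funnel} is a pair $(\yr,\psi)\in W^{1,\infty}(\R_{\ge0},\R^m\times\R)$ with $\lambda:=\inf\psi>0$. The error and the margin are
\[
e(t):=y(t)-\yr(t),\qquad g(t):=\psi(t)^2-\|e(t)\|^2 .
\]
An initial law is \emph{admissible} if $g(0)>0$. It need not have a density. The objective is a global solution with bounded input and $\inf_{t\ge0}g(t)>0$. We use the funnel controller
\begin{equation}\label{eq:con}
u(t)=-k(t)e(t),\qquad k(t)=\gamma(g(t)),
\end{equation}
where $\gamma:(0,\infty)\to(0,\infty)$ is locally Lipschitz and nonincreasing, with $\gamma(s)\to\infty$ as $s\to0$. The choice $\gamma(s)=s^{-2}$ is allowed in all results below.

\subsection{The trapping set}

For $n\in\Sp$, the set of \emph{peaks} of $f_n$ is
\[
P(n):=\{x\in M\mid \nabla f_n(x)=0,\ \nabla^2f_n(x)\le0\}.
\]
It contains all local maxima of $f_n$. We define
\[
\widehat\Sigma:=\{(n,p)\in\Sp\times\R^m\mid p\in\conv\xi(P(n))\},\qquad
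\Sigma:=\bigcup_{n\in\Sp}\conv\xi(P(n)).
\]
The set $\{(n,x)\mid x\in P(n)\}$ is compact, so $\widehat\Sigma$ and $\Sigma$ are compact by Carath\'eodory's theorem. Supporting hyperplanes show that $\partial\cK\subseteq\Sigma\subseteq\cK$. Neither $\widehat\Sigma$ nor $\Sigma$ depends on $V$ or on the metric. Our structural condition on the funnel is
\begin{enumerate}
\item[\textbf{(A)}] $\displaystyle \varrho:=\inf_{t\ge0,\ n\in\Sp}\dist\big((n,\yr(t)-\psi(t)n),\widehat\Sigma\big)>0$.
\end{enumerate}
We say that a funnel \emph{lies in} an open set $\cO\subseteq\R^m$ if $\cO$ contains the closure of $\bigcup_{t\ge0}\{p\mid\|p-\yr(t)\|\le\psi(t)\}$. Every funnel which lies in $\R^m\setminus\Sigma$ satisfies (A).

We use (A) through the following observation. Put
\[
\mu_v(x):=\max\{0,\lambda_{\max}(\nabla^2f_v(x))\}.
\]
This function is positively homogeneous in $v$ and locally Lipschitz in $(v,x)$.

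\begin{lemma}\label{Lem:compact}
For every $\varrho>0$ there is $c_0>0$ such that
\[
\int_M\big(\|\nabla f_n\|+\mu_n\big)\,\rd\nu\ge c_0
\]
for all $n\in\Sp$ and all probability measures $\nu$ with $\dist\big((n,\int\xi\,\rd\nu),\widehat\Sigma\big)\ge\varrho/2$.
\end{lemma}

\begin{proof}
In the weak topology these pairs $(n,\nu)$ form a compact set, on which the integral is continuous. If it vanishes, then $\nu$ is supported in $P(n)$. Then $(n,\int\xi\,\rd\nu)\in\widehat\Sigma$, which is excluded.
\end{proof}

\section{Solutions of the closed-loop system}\label{Sec:sol}

With a view to Section~\ref{Sec:heat}, we include a temperature $\theta(t)\ge1$ and use the generator $\cL^{u,\theta}:=\cL^u+(\theta-1)\Delta$. A solution under a feedback $(u,\theta)=F(t,y)$ is a continuous input, together with the associated diffusion, whose output satisfies $g>0$ and the feedback relation.

\begin{lemma}\label{Lem:exist}
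Let $F$ be a locally Lipschitz map from $\{(t,p)\mid\|p-\yr(t)\|<\psi(t)\}$ to $\R^m\times[1,\infty)$. For every admissible initial law there is a unique maximal solution, defined on an interval $[0,\omega)$. If $\inf_{[0,\omega)}g>0$, then $\omega=\infty$.
\end{lemma}

\begin{proof}
Take two continuous inputs $(u,\theta)$ and $(\tilde u,\tilde\theta)$ on $[0,T]$, both bounded by $R$, and the same initial law. For $t\le T$ let $\phi_s$ solve $\partial_s\phi_s+\cL^{u(s),\theta(s)}\phi_s=0$ with $\phi_t=\xi$. The standard parabolic energy estimates involve only space derivatives of the coefficients, and give $\|\phi_s\|_{C^2}\le C(R,T)$. It\^o's formula for $\phi_s(\tilde X_s)$ yields
\begin{align*}
\|\tilde y(t)-y(t)\|&=\Big\|\int_0^t\E\big[(\cL^{\tilde u(s),\tilde\theta(s)}-\cL^{u(s),\theta(s)})\phi_s(\tilde X_s)\big]\rd s\Big\|\\
&\le C\int_0^t\big(\|\tilde u-u\|+|\tilde\theta-\theta|\big)\rd s .
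\end{align*}
Hence Picard iteration gives a unique global solution for every bounded, globally Lipschitz feedback. Apply this to bounded Lipschitz extensions of the restrictions of $F$ to $\{g\ge1/j,\ t\le j\}$, for large $j$. By Gronwall's lemma the solutions agree until they leave these sets, and patching them proves the claim.
\end{proof}

\section{Feasibility of funnel control}\label{Sec:feas}

We can now state the main result.

\begin{theorem}\label{Thm:main}
Let the funnel satisfy \emph{(A)} and put
\[
L:=\max\{1,\|\nabla V\|_\infty,\|\dyr\|_\infty,\|\dot\psi\|_\infty\}.
\]
For every admissible initial law, the closed-loop system \eqref{eq:sde}, \eqref{eq:con} has a unique global solution, and $\inf_{t\ge0}g(t)>0$. Moreover,
\begin{equation}\label{eq:gain}
\sup_{t\ge0}k(t)\le K:=\max\Big\{\gamma(\eps_0),\ C_*\Big(L^6+\frac{L^2}{g(0)}\Big)\Big\},
\end{equation}
where $\eps_0:=\frac12\min\{g(0),\lambda\varrho,\lambda^2\}$ and $C_*$ depends only on $M,\xi,\lambda,\|\psi\|_\infty$ and $\varrho$.
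\end{theorem}

The idea is as follows. When the gain first reaches a large value $K$, the law must be concentrated where $\|\nabla f_{-e}\|$ is of order $K^{-1/2}$. By (A), a fixed part of the mass then sits near points with an unstable direction. In such a direction, the noise of the immediate past has spread the mass more widely than this concentration allows.

\begin{proof}
In this proof $C$ and $C_1$ depend only on $M$, $\xi$ and $\|\psi\|_\infty$. We use a parameter $a\ge1$ and require $C_*\ge\max\{a^2,2aC_1\}$. Both $a$ and $C_*$ are fixed in Step~4.

\emph{Step 1}: We derive estimates from the first time at which the margin is small. Along the maximal solution, set
\[
v:=-e,\qquad q_t:=\nabla f_{v(t)}(X_t),\qquad Q(t):=\E\|q_t\|^2 .
\]
Since $u=kv$ and $v^\top Gv=Q$, equation~\eqref{eq:ydot} gives
\[
\dot g=2kQ+2\E[\cL^0f_v(X_t)]+2\psi\dot\psi-2v^\top\dyr .
\]
Therefore, almost everywhere,
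\begin{equation}\label{eq:basic}
\dot g\ge2kQ-C_1L,\qquad\|\dot v\|\le C\big(L+k\,\E\|q_t\|\big).
\end{equation}
Choose $\eps\in(0,\eps_0]$ with $\gamma(\eps)=K$. By Lemma~\ref{Lem:exist} it suffices to show that $g>\eps$ on $[0,\omega)$. Suppose that this fails, and let $t_1$ be the first time with $g(t_1)=\eps$. On $[0,t_1]$ we have $g\ge g(t_1)$ and $k\le K$. Integration of~\eqref{eq:basic} and continuity of $kQ$ give
\begin{equation}\label{eq:diss}
\int_t^{t_1}kQ\,\rd s\le C_1L(t_1-t)\quad(0\le t\le t_1),\qquad KQ(t_1)\le C_1L .
\end{equation}
It also follows from~\eqref{eq:basic} that $t_1\ge g(0)/(2C_1L)$.

\emph{Step 2}: We show that little motion takes place shortly before $t_1$. Put
\[
h:=\frac{aL}{K},\qquad t_0:=t_1-h,\qquad\delta:=\frac{aL^{3/2}}{\sqrt K}.
\]
The conditions on $C_*$ imply $t_0\ge0$ and $\delta\le a/\sqrt{C_*}\le1$. Furthermore $1/K\le h\le Lh\le\delta^2$. Define
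\[
S:=\int_{t_0}^{t_1}k\|q_t\|\,\rd t,\qquad D:=\sup_{t_0\le t\le t_1}\dist(X_t,X_{t_0}).
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:diss}, $\E S^2\le Kh\cdot C_1Lh=C_1\delta^2$. Apply It\^o's formula to the coordinates of the embedding of $M$. The drift contributes at most $C(Lh+S)$, and the martingale has quadratic variation at most $Ch$. With Doob's inequality and~\eqref{eq:basic} we obtain
\begin{equation}\label{eq:small}
\E[S^2+D^2]\le C\delta^2,\qquad\int_{t_0}^{t_1}\|\dot v\|\,\rd t\le C\delta .
\end{equation}

\emph{Step 3}: We prove that, for every $x\in M$,
\begin{equation}\label{eq:spread}
\mu_{v(t_0)}(x)\le h^{-1/2}\,\E_x\|q_{t_1}\|+C\sqrt K\,\E_x[S^2+D^2+\delta^2].
\end{equation}
Here the process starts from $x$ at time $t_0$ and is driven by the same deterministic input $kv$.

We may assume that $\mu:=\mu_{v(t_0)}(x)>0$. Note that $\mu\le C$. Take a unit eigenvector of $\nabla^2f_{v(t_0)}(x)$ for the eigenvalue $\mu$. Parallel transport along the geodesics from $x$, followed by a cutoff, extends it to a vector field $Y$ with
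\[
\|Y\|\le1,\qquad\nabla Y(x)=0,\qquad\|Y\|_{C^2}\le C.
\]
Set $w_t:=\langle Y,\nabla f_{v(t)}\rangle=v(t)^\top Y\xi$ and $Z_t:=w_t(X_t)$, so that $|Z_t|\le\|q_t\|$. We have $\nabla w_{t_0}(x)=\mu Y(x)$. Hence the second bound in~\eqref{eq:small} gives, on $[t_0,t_1]$,
\[
\|(\nabla w_t-\mu Y)(X_t)\|+\big|\|\nabla w_t(X_t)\|-\mu\big|\le C(D+\delta).
\]
By It\^o's formula there is a scalar Brownian motion $\beta$, possibly on an enlarged probability space, such that
\begin{align*}
\rd Z_t&=\big(\dot v^\top(Y\xi)(X_t)+k\langle\nabla w_t(X_t),q_t\rangle+\cL^0w_t(X_t)\big)\rd t+\sqrt2\,\|\nabla w_t(X_t)\|\,\rd\beta_t\\
&=\big(\mu kZ_t+\dot v^\top(Y\xi)(x)+r_t\big)\rd t+\sqrt2\,(\mu+s_t)\,\rd\beta_t ,
\end{align*}
where
\[
|r_t|\le C\big(k\|q_t\|(D+\delta)+\|\dot v\|D+L\big),\qquad|s_t|\le C(D+\delta).
\]
The term $\dot v^\top(Y\xi)(x)$ is not negligible, but it is deterministic. With $\Gamma_t:=\exp(-\mu\int_{t_0}^tk)\le1$ we thus find
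\[
\Gamma_{t_1}Z_{t_1}=z+\sqrt2\,\mu\int_{t_0}^{t_1}\Gamma_t\,\rd\beta_t+R,
\]
where $z$ is a deterministic number and, by It\^o's isometry,
\begin{align*}
\E_x|R|&\le C\,\E_x[S(D+\delta)+\delta D+Lh]+C\sqrt h\,\big(\E_x[(D+\delta)^2]\big)^{1/2}\\
&\le C\,\E_x[S^2+D^2+\delta^2].
\end{align*}
The integral $\int_{t_0}^{t_1}\Gamma_t\,\rd\beta_t$ is a centered Gaussian with variance $\sigma^2:=\int_{t_0}^{t_1}\Gamma_t^2\,\rd t$. Adding a constant to a centered Gaussian does not decrease its mean absolute value. Since $2/\sqrt\pi>1$, it follows that
\[
\mu\sigma\le\Gamma_{t_1}\E_x|Z_{t_1}|+\E_x|R|.
\]
As $\Gamma$ is decreasing, $\sigma\ge\Gamma_{t_1}\sqrt h$. As $\Gamma\ge\exp(-\mu)$ on $[t_0,t_0+1/K]$, also $1/\sigma\le C\sqrt K$. Division by $\sigma$ proves~\eqref{eq:spread}.

\emph{Step 4}: We derive a contradiction. Integrate~\eqref{eq:spread} against the law of $X_{t_0}$. The Markov property, \eqref{eq:diss} and~\eqref{eq:small} give
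\[
\E[\mu_{v(t_0)}(X_{t_0})]\le\sqrt{\frac{Q(t_1)}h}+C\sqrt K\delta^2\le\sqrt{\frac{C_1}a}+\frac{Ca^2}{\sqrt{C_*}} .
\]
By~\eqref{eq:small}, replacing $t_0$ by $t_1$ on the left changes it by at most $C\delta$. By~\eqref{eq:diss}, $\E\|q_{t_1}\|\le C\delta$. Consequently
\begin{equation}\label{eq:upper}
\E\big[\|q_{t_1}\|+\mu_{v(t_1)}(X_{t_1})\big]\le\sqrt{\frac{C_1}a}+\frac{Ca^2}{\sqrt{C_*}} .
\end{equation}
On the other hand,
\[
0<\psi(t_1)-\|v(t_1)\|\le\eps/\lambda\le\tfrac12\min\{\varrho,\lambda\}.
\]
Put $n:=v(t_1)/\|v(t_1)\|$. Then $y(t_1)=\yr(t_1)-\|v(t_1)\|n$, so by (A) the pair $(n,y(t_1))$ has distance at least $\varrho/2$ from $\widehat\Sigma$. By Lemma~\ref{Lem:compact} and homogeneity, the left-hand side of~\eqref{eq:upper} is at least $c_0\lambda/2$. Choose first $a$ and then $C_*$ so large that each term on the right-hand side is at most $c_0\lambda/8$. This is the desired contradiction.
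\end{proof}

\begin{remark}
The controller does not use $L$. For a potential $V=bV_0$, the bound~\eqref{eq:gain} is $O(b^6)$ as $b\to\infty$, whereas uncontrolled barrier crossings take times exponential in $b$. The proof needs only one $\eps\le\eps_0$ with $\gamma(\eps)\ge C_*(L^6+L^2/g(0))$. So it also covers bounded gains, in the spirit of~\cite{BN22}, if their saturation level is high enough.

The noise is indispensable. Without it, for $m=1$, a point mass at a saddle of $\xi$ which is also a critical point of $V$ is not moved by any input.
\end{remark}

\section{Necessity of the condition}\label{Sec:nec}

We first show that nondegenerate local maxima defeat every proportional feedback, however slowly the funnel moves.

\begin{proposition}\label{Prop:fail}
Let $n\in\Sp$, let $x_1,\dots,x_j$ be nondegenerate local maxima of $f_n$, and let $\nu=\sum_i\alpha_i\delta_{x_i}$ be a probability measure with mean $p=\int\xi\,\rd\nu$. Suppose that the funnel is differentiable at some $t_*>0$ and that
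\[
\yr(t_*)-\psi(t_*)n=p,\qquad b:=n^\top\dyr(t_*)-\dot\psi(t_*)>0 .
\]
Then, for all small $h>0$, the law $\nu$ is admissible at time $t_*-h$. Starting from it, no input $u=-ke$ with bounded measurable $k\ge0$ achieves $\|e\|<\psi$ on $[t_*-h,t_*+h]$.
\end{proposition}

\begin{proof}
Admissibility follows from $\psi(t_*-h)-\|p-\yr(t_*-h)\|=bh+o(h)$.

By the Morse lemma there are neighborhoods $U_i$ of $x_i$, on which $f_n\le f_n(x_i)$, and smooth functions $\phi_i:M\to[0,1]$ with the following properties. The function $\phi_i$ vanishes near $x_i$, equals $1$ outside $U_i$ and is a nonincreasing function of $f_n$ on $U_i$, and $\nabla f_n\ne0$ on the support of $\nabla\phi_i$. Hence there is $\eta>0$ with
\[
\langle\nabla\phi_i,\nabla f_{n'}\rangle\le0\qquad\text{for all $i$ and all $n'\in\R^m$ with }\|n'-n\|\le\eta .
\]
Also $f_n\le f_n(x_i)+\ell\phi_i^4$ on $M$.

Suppose that $\|e\|<\psi$ on $[t_*-h,t_*+h]$, and put $v=-e$. At the initial time, $\|v/\psi-n\|=O(h)$. Let $I$ be the maximal initial subinterval on which $\|v/\psi-n\|\le\eta$. The functions $z_i(t):=\E_{x_i}[\phi_i(X_t)^4]$ vanish initially, and on $I$ the control makes a nonpositive contribution to $\dot z_i$. Thus
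\[
\dot z_i\le\E_{x_i}[\cL^0(\phi_i^4)(X_t)]\le C\,\E_{x_i}[\phi_i(X_t)^2]\le C\sqrt{z_i},
\]
with $C$ independent of $k$ and $h$. It follows that $z_i\le Ch^2$ and $n^\top y\le n^\top p+Ch^2$ on $I$. Therefore
\begin{equation}\label{eq:lag}
n^\top v(t)\ge\psi(t)+b(t-t_*)-o(h),\qquad t\in I .
\end{equation}
Since $\|v\|<\psi$, this implies $\|v-\psi n\|^2\le2\psi(\psi-n^\top v)\le Ch$ on $I$. So $I=[t_*-h,t_*+h]$ if $h$ is small. But then~\eqref{eq:lag} gives $n^\top v>\psi$ at $t_*+h$, a contradiction.
\end{proof}

For generic observables, degenerate peaks add nothing but limit points.

\begin{lemma}\label{Lem:generic}
For generic $\xi$, the convex combinations $\sum_i\alpha_i\xi(x_i)$ in which all $x_i$ are nondegenerate local maxima of a common $f_n$ are dense in $\Sigma$.
\end{lemma}

\begin{proof}
Let $E$ be the manifold of triples $(x,q,H)$, where $q\in T_xM$ and $H$ is a symmetric form on $T_xM$. Let $E_r$ be the submanifold on which $q=0$ and $H$ has rank $r$. Take $j\le m+1\le J$ and $\xi=\xi_0+\zeta$ with $\zeta\in\cP_J$. On tuples of distinct points, the map
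\[
(\zeta,n,x_1,\dots,x_j)\mapsto\big(x_i,\nabla f_n(x_i),\nabla^2f_n(x_i)\big)_{i\le j}\in E^j
\]
is a submersion, by the interpolation property of $\cP_J$. By the parametric transversality theorem~\cite[Ch.~2]{GP74}, for almost every $\zeta$ the resulting map of $(n,x_1,\dots,x_j)$ is transverse to all products $E_{r_1}\times\dots\times E_{r_j}$, for all $j\le m+1$. Fix such a $\zeta$.

By Carath\'eodory's theorem, any point of $\Sigma$ equals $\sum_{i\le j}\alpha_i\xi(x_i)$ with $j\le m+1$ distinct points $x_i\in P(n)$. Let $r_i$ be the rank of $\nabla^2f_n(x_i)$. Choose a frame near $x_i$ in which the leading $r_i\times r_i$ block $H_{11}$ of this Hessian is negative definite. Locally, $E_{r_i}$ is the zero set of the submersion
\[
(x,q,H)\mapsto\big(q,\ H_{22}-H_{21}H_{11}^{-1}H_{12}\big).
\]
Transversality means that the map which sends $(n,x_1,\dots,x_j)$ to these $j$ pairs is a submersion at the given point. So for small $s>0$ all pairs equal $(0,-sI)$ at some $(n^s,x_1^s,\dots,x_j^s)$, which tends to the given point as $s\to0$. Each $x_i^s$ is then a critical point of $f_{n^s}$ with negative definite Hessian, and $\sum_i\alpha_i\xi(x_i^s)\to\sum_i\alpha_i\xi(x_i)$.
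\end{proof}

\begin{theorem}\label{Thm:exact}
For generic $\xi$, every potential $V$ and every open set $\cO\subseteq\R^m$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\cO\cap\Sigma=\emptyset$.
\item For every funnel which lies in $\cO$ and every admissible initial law, the controller~\eqref{eq:con} achieves the control objective.
\item For every funnel which lies in $\cO$ and every admissible initial law, there is a locally bounded measurable $k\ge0$, possibly depending on all data, such that $u=-ke$ achieves $\|e(t)\|<\psi(t)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{Thm:main} shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails. By Lemma~\ref{Lem:generic}, $\cO$ contains a point $p$ as in Proposition~\ref{Prop:fail}, with some direction $n$. For small $s>0$ the funnel
\[
\psi\equiv s,\qquad\yr(t)=p+s\big(1+\tanh(t-1)\big)n
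\]
lies in $\cO$. It satisfies the hypotheses of that proposition with $t_*=1$ and $b=s$. After moving the origin of time to $1-h$, we see that (iii) fails.
\end{proof}

\section{Finitely many replicas}\label{Sec:finite}

In a simulation, such as the one in~\cite{BN22}, the expectation is replaced by an average over $N$ replicas with independent noises and a common input. For $x\in M^N$ put
\[
\bar\xi(x):=\frac1N\sum_{i=1}^N\xi(x_i),\qquad g(t,x):=\psi(t)^2-\|\bar\xi(x)-\yr(t)\|^2 .
\]
We apply~\eqref{eq:con} to the output $\bar\xi(X_t)$, and assume in this section that
\begin{equation}\label{eq:steep}
s\gamma(s)\to\infty\qquad\text{as }s\to0 .
\end{equation}
With $\bar V(x)=\sum_iV(x_i)$ and $\kappa:=\frac N2\gamma(g)$, the process $(t,X_t)$ has the generator
\[
\cA=\cA_0+\kappa\langle\nabla g,\nabla\,\cdot\,\rangle,\qquad\cA_0=\partial_t+\Delta-\langle\nabla\bar V,\nabla\,\cdot\,\rangle .
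\]
Initial data $(t_0,x^0)$ are \emph{admissible} if $g(t_0,x^0)>0$. The coefficients are locally Lipschitz on $\{g>0\}$. So there is a unique solution up to $\tau:=\lim_j\tau_j$, where $\tau_j$ is the first time at which $g\le1/j$. The error stays in the funnel for all times if $\tau=\infty$. We call the funnel \emph{viable} if, from all admissible initial data, some continuous path in $M^N$ satisfies $g>0$ forever. Viability is necessary for the success of any controller, even one which knows $V$ and acts on each coordinate separately.

\begin{theorem}\label{Thm:finite}
Assume~\eqref{eq:steep}.
\begin{enumerate}[(a)]
\item If \emph{(A)} holds and $N>(m-1)\max\{1,\ell/\varrho\}$, then $\tau=\infty$ almost surely, for every $V$ and all admissible initial data.
\item Fix $N\ge1$ and a funnel of class $C^1$. For generic $\xi$ and every $V$, we have $\tau=\infty$ almost surely for all admissible initial data if, and only if, the funnel is viable.
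\end{enumerate}
\end{theorem}

Both parts rest on the fact that failure can only occur at the closed set
\[
\cT:=\{(t,x)\mid g=0,\ \nabla g=0,\ \nabla^2g\le0\}.
\]

\begin{lemma}\label{Lem:deadend}
Assume~\eqref{eq:steep}. Almost surely on $\{\tau<\infty\}$, the path $(t,X_t)$ has a limit point in $\cT$ as $t\uparrow\tau$.
\end{lemma}

\begin{proof}
Fix $T>t_0$ and $r>0$. Let $\mathcal C$ be the compact set of points of $[0,T]\times M^N$ at distance at least $r$ from $\cT$, and let $\sigma\le T$ be the exit time from $\mathcal C$. It suffices to prove that $\sigma<\tau$ almost surely. Indeed, we may then let $T\to\infty$ and $r\to0$ along sequences. Since $g=0$ on $\cT$, the path can approach $\cT$ only as $t\uparrow\tau$.

\emph{Step 1}: We construct a modified margin. Write $q=\nabla g$ and $H=\nabla^2g$. By compactness there is $\mu>0$ such that $\lambda_{\max}(H)\ge\mu$ at all points of $\mathcal C$ with $|g|+\|q\|^2\le\mu$. Choose $\Lambda\ge\mu$ and $C_0$ with $\|H\|\le\Lambda$ and $|\cA_0g|\le C_0$. By the Weierstrass theorem there is a polynomial $\eta$ with
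\[
\eta(s)>0\ \text{ and }\ 1+2s\eta(s)>\tfrac12\ \text{ on }[-\Lambda,\Lambda],\qquad 2s^2\eta(s)>C_0+1\ \text{ on }[\mu,\Lambda].
\]
To see this, approximate a positive continuous function which equals $1/(8\Lambda)$ on $[-\Lambda,0]$ and $(C_0+1)/\mu^2$ on $[\mu,\Lambda]$. Define
\[
W:=g+\langle q,\eta(H)q\rangle .
\]
On $\{g>0\}$ we have $W\ge g$, and $W$ is comparable to $g+\|q\|^2$. Both $g$ and $W$ are smooth functions of $(x,\yr(t),\psi(t))$, so It\^o's formula applies to them. Since $\nabla q=H$,
\begin{align*}
\nabla W&=(I+2H\eta(H))q+O(\|q\|^2),\\
\cA_0W&=\cA_0g+2\tr\big(H^2\eta(H)\big)+O(\|q\|).
\end{align*}
Hence there is $w_0>0$ such that, on $\mathcal C\cap\{g>0,\ W\le w_0\}$,
\begin{equation}\label{eq:W}
\cA W\ge\tfrac14\kappa\|q\|^2,\qquad\|\nabla W\|^2\le C\|q\|^2\le\tfrac14\kappa W\|q\|^2 .
\end{equation}
The last inequality uses $\kappa W\ge\kappa g$ and~\eqref{eq:steep}.

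\emph{Step 2}: We show that $\inf_{t<\tau\wedge\sigma}W>0$ almost surely. Let $\chi$ be smooth and nonincreasing on $(0,\infty)$, equal to $-\log$ on $(0,w_0/2]$ and constant on $[w_0,\infty)$. On $\mathcal C\cap\{g>0\}$ consider
\[
\cA\chi(W)=\chi'(W)\cA W+\chi''(W)\|\nabla W\|^2 .
\]
By~\eqref{eq:W} this is nonpositive where $W\le w_0/2$, and bounded above by a constant $C$ elsewhere. So $\chi(W)-Ct$, stopped at $\tau_j\wedge\sigma$, is a supermartingale which is bounded below uniformly in $j$. The maximal inequality shows that $\chi(W)$ is almost surely bounded on $[t_0,\tau\wedge\sigma)$.

\emph{Step 3}: We show the same for $g$. We have
\[
\cA(-\log g)\le\frac{C_0g-(\kappa g-1)\|q\|^2}{g^2}.
\]
Fix $w>0$. If $W\ge w$ and $g$ is small, then $\|q\|^2\ge cw$, and the right-hand side is negative by~\eqref{eq:steep}. So it is bounded above on $\{g>0,\ W\ge w\}$. As in Step~2, $g$ is almost surely bounded away from zero before $\tau\wedge\sigma$, as long as $W$ has not fallen below $w$. Letting $w\to0$ along a sequence and using Step~2, we obtain $\inf_{t<\tau\wedge\sigma}g>0$. Hence $\sigma<\tau$ almost surely.
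\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:finite}]
At a point with $g=0$ write $\bar\xi(x)=\yr(t)-\psi(t)n$ with $n\in\Sp$. Then
\begin{equation}\label{eq:hess}
\begin{aligned}
\nabla_{x_i}g&=\frac{2\psi}N\nabla f_n(x_i),\\
\nabla^2g(z,z)&=\frac{2\psi}N\sum_{i=1}^N\nabla^2f_n(x_i)(z_i,z_i)-2\|\rd\bar\xi(x)z\|^2 .
\end{aligned}
\end{equation}

\emph{Step 1}: We prove (a) by showing that $\cT=\emptyset$. Let $(t,x)\in\cT$. All $x_i$ are critical points of $f_n$, so $n^\top\rd\bar\xi(x)=0$ and $\rd\bar\xi(x)$ has rank at most $m-1$. Suppose that $x_i\notin P(n)$ for $m$ indices $i$. Choose for each of them an eigenvector of $\nabla^2f_n(x_i)$ with positive eigenvalue. These vectors span an $m$-dimensional subspace of $T_xM^N$, which contains some $z\ne0$ with $\rd\bar\xi(x)z=0$. Then $\nabla^2g(z,z)>0$, which is impossible.

So at most $m-1<N$ replicas lie outside $P(n)$. Moving them into $P(n)$ changes $\bar\xi(x)$ by at most $(m-1)\ell/N$. This gives $\varrho\le(m-1)\ell/N$, contrary to the assumption. Now (a) follows from Lemma~\ref{Lem:deadend}.

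\emph{Step 2}: We show that, for generic $\xi$, the equations
\begin{equation}\label{eq:deg}
g=0,\qquad\nabla g=0,\qquad\det\nabla^2g=0
\end{equation}
have no solution. Let $J\ge N$. Fix one of the finitely many patterns of coincidences among the replicas, with $j$ distinct positions $x_1,\dots,x_j$. The map which sends $(\zeta,t,x_1,\dots,x_j)$ to $t$ and the $2$-jets of $\xi_0+\zeta$ at these positions is a submersion.

In the target, the first two equations of~\eqref{eq:deg} define a $C^1$ submanifold of codimension $1+jd$, because $\psi>0$. They do not involve second derivatives of $\xi$. By~\eqref{eq:hess}, the determinant is a polynomial in these second derivatives. It is nonzero as a polynomial for each value of the other variables, since all $\nabla^2f_n(x_i)$ can be made negative definite. Every zero of a nonzero polynomial is a regular zero of the polynomial or of one of its partial derivatives of some order. So the solutions of~\eqref{eq:deg} lie in finitely many $C^1$ submanifolds of codimension $2+jd$. Their preimages have dimension $\dim\cP_J-1$, and hence project to a null set of $\cP_J$.

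\emph{Step 3}: We prove (b) for $\xi$ as in Step~2. If $\tau=\infty$ almost surely for all admissible data, then the sample paths show viability. Conversely, suppose that $\tau<\infty$ with positive probability for some admissible data. By Lemma~\ref{Lem:deadend}, some $(t_*,x^*)\in\cT$ is a limit of admissible data $(t,x)$ with $t<t_*$. By Step~2, $\nabla^2g(t_*,x^*)$ is negative definite. So there is a closed ball $U$ around $x^*$ such that $g(t_*,\cdot)\le0$ on $U$, and $g(t,\cdot)<0$ on $\partial U$ for all $t$ near $t_*$. A continuous path which starts in $U$ shortly before $t_*$ either meets $\partial U$ by time $t_*$ or lies in $U$ at time $t_*$. In both cases it leaves $\{g>0\}$. Hence the funnel is not viable.
\end{proof}

\section{Temperature as a second input}\label{Sec:heat}

We return to the output $y=\E[\xi(X_t)]$. The failure in Proposition~\ref{Prop:fail} occurs because a higher gain deepens the wells that hold the mass. This suggests raising the temperature along with the gain. We consider
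\begin{equation}\label{eq:heat}
\begin{aligned}
\rd X_t&=-\nabla\big(V-f_{u(t)}\big)(X_t)\,\rd t+\sqrt{2\theta(t)}\,\rd B_t,\\
w&=-e/g,\qquad\theta=\Theta(\|w\|),\qquad u=\theta w,
\end{aligned}
\end{equation}
where $\Theta:\R_{\ge0}\to[1,\infty)$ is locally Lipschitz and $\Theta(s)\exp(-\ell s)/s\to\infty$ as $s\to\infty$. The choice $\Theta(s)=\max\{1,\exp(s^2-s_0^2)\}$ works for all $M$, $V$ and $\xi$. It keeps the physical temperature as long as $\|w\|\le s_0$.

\begin{theorem}\label{Thm:heat}
Let $V$ and $\xi$ be smooth, and let the funnel satisfy $\yr(t)\in\cK$ for all $t\ge0$. For every admissible initial law, the system~\eqref{eq:heat} has a unique global solution. It satisfies $\inf_{t\ge0}g(t)>0$, and $u$ and $\theta$ are bounded.
\end{theorem}

Since $y(t)\in\cK$ always holds, no other reference can be tracked in arbitrarily narrow funnels.

\begin{proof}
In this proof the constants may depend on all data.

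\emph{Step 1}: We estimate the derivative of a free energy. For $0<t<\omega$, the law of $X_t$ has a positive density $\rho$ with respect to the normalized volume, smooth in $x$ and $C^1$ in $t$. It solves
\[
\partial_t\rho=\operatorname{div}\big(\theta\rho\nabla(\log\rho-f_w)+\rho\nabla V\big).
\]
Let $\pi_w$ be the probability density proportional to $\exp f_w$, and define
\[
F:=\int\rho\log\rho-\tfrac12\log g,\quad
\mathcal H:=\int\rho\log\frac\rho{\pi_w},\quad
\mathcal I:=\int\rho\,\|\nabla(\log\rho-f_w)\|^2 .
\]
The derivative of $-\frac12\log g$ is $-w^\top\dot y-(\psi\dot\psi+e^\top\dyr)/g$. Using $\theta\ge1$ and $g\le\|\psi\|_\infty^2$, we find almost everywhere
\[
\dot F\le\int(\log\rho-f_w)\,\partial_t\rho+\frac Cg
\le-\theta\mathcal I+\|\nabla V\|_\infty\sqrt{\mathcal I}+\frac Cg
\le-\frac\theta2\mathcal I+\frac Cg .
\]
The normalized volume of $M$ satisfies a logarithmic Sobolev inequality~\cite{Rot81}. By the Holley--Stroock lemma~\cite[Prop.~5.1.6]{BGL14}, a change of density by $\exp f$ costs at most the factor $\exp(\max f-\min f)$ in its constant. Thus $\mathcal I\ge c\exp(-\ell\|w\|)\mathcal H$, and
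\begin{equation}\label{eq:F}
\dot F\le-c\,\Theta(\|w\|)\exp(-\ell\|w\|)\,\mathcal H+C/g .
\end{equation}

\emph{Step 2}: We find $g_0>0$ such that $\dot F\le0$ whenever $g\le g_0$. If $g$ is small, then $\|e\|\ge\lambda/2$ and $\|w\|\ge\lambda/(2g)$. For $n=w/\|w\|$, the assumption $\yr\in\cK$ gives
\[
\int f_n\,\rho=n^\top\yr-\|e\|\le\max f_n-\lambda/2 .
\]
The functions $f_n$ are uniformly Lipschitz, so the sets $\{f_n\ge\max f_n-\lambda/16\}$ have volume at least $c$. Hence $\pi_w$ gives mass at most $C\exp(-\lambda\|w\|/16)$ to $\{f_n\le\max f_n-\lambda/8\}$. For small $g$ this implies $\int f_n\,\pi_w\ge\max f_n-\lambda/4$. It follows that $\ell\|\rho-\pi_w\|_{L^1}\ge\lambda/4$, and Pinsker's inequality gives $\mathcal H\ge c$. Since $1/g\le2\|w\|/\lambda$, the claim follows from~\eqref{eq:F} and the growth of $\Theta$.

\emph{Step 3}: We bound $F$. If $g\ge g_0$, then $\|w\|\le C$ and
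\[
\mathcal H\ge\int\rho\log\rho-\ell\|w\|\ge F-C .
\]
Together with~\eqref{eq:F} and Step~2, this shows that $\dot F\le0$ almost everywhere on $\{F\ge F_0\}$, for some constant $F_0$. Fix $t_1\in(0,\omega)$. Then $F\le\max\{F(t_1),F_0\}$ on $[t_1,\omega)$. As $\int\rho\log\rho\ge0$, we have $g\ge\exp(-2F)$. So $g$ is bounded away from zero, the inputs are bounded, and $\omega=\infty$ by Lemma~\ref{Lem:exist}.
\end{proof}

\section{Examples}\label{Sec:ex}

In all examples the potential is arbitrary and the temperature is constant.

\begin{example}[One observable]\label{Ex:scalar}
For $m=1$,
\[
\Sigma=\big[\min\xi,\ \max\xi(P(-1))\big]\cup\big[\min\xi(P(1)),\ \max\xi\big].
\]
For $\xi(x)=\sum_i\cos x_i$ on $\T^d$ this gives $\Sigma=\{-d,d\}$. All intermediate critical values can be crossed, at any speed. In contrast, $\xi(x)=\cos x+\cos2x$ on $\T$ has $\cK=[-\frac98,2]$ and nondegenerate local maxima with the values $0$ and $2$. Thus $\Sigma=\{-\frac98\}\cup[0,2]$, and Proposition~\ref{Prop:fail} applies at every point of $[0,2]$.
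\end{example}

\begin{example}[Angles and orientations]
Suppose that, for all $n$, every peak of $f_n$ is a global maximum. This is a second-order version of Banchoff's two-piece property~\cite{Ban71}. Then $n^\top p=\max f_n$ on $\widehat\Sigma$, while $n^\top(\yr-\psi n)\le\max f_n-\lambda$ if $\yr\in\cK$. So (A) holds for every funnel around every reference in $\cK$.

One instance is $\xi=(\cos x_i,\sin x_i)_{i\le r}$ on $\T^d$ with $r\le d$, for which $f_n$ is a sum of shifted cosines in separate variables. Another is the order tensor $\xi(x)=xx^\top-\frac13I$ on the unit sphere of $\R^3$, with values in the traceless symmetric matrices. Here $f_n$ is a quadratic form, and its peaks are the unit eigenvectors for the largest eigenvalue.
\end{example}

\begin{example}[The distribution of an angle]
Let $\xi=(\cos jx_1,\sin jx_1)_{1\le j\le J}$ on $\T^d$. Now $f_n$ may have $J$ local maxima of different heights as a function of $x_1$. Nevertheless $\Sigma=\partial\cK$, by a zero count which is classical for Tchebycheff systems~\cite{KS66}.

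The trigonometric polynomial $f_n'$ has at most $2J$ zeros, counted with multiplicity. Suppose that it has $s$ simple zeros with $f_n''<0$, and $r$ multiple zeros. It then changes sign from negative to positive at least $s$ times, each time at a further simple zero or at a zero of multiplicity at least three. Hence $2s+2r\le2J$. So the peaks occur at no more than $J$ angles $a_i$. The function $\prod_i(1-\cos(x_1-a_i))$ is nonnegative, nonconstant and affine in $\xi$, and it vanishes on $P(n)$. Therefore $\conv\xi(P(n))$ lies in a supporting hyperplane of $\cK$.

Consequently any finite number of Fourier coefficients of the law of an angle can be tracked simultaneously, in any funnel which lies in the interior of $\cK$. The second observable of Example~\ref{Ex:scalar} is a linear function of these outputs for $J=2$. Its obstruction can thus be removed by measuring and actuating more observables.
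\end{example}

\begin{example}[Flat histograms]
On any $M$, let $\Delta\xi_j=-b_j\xi_j$ with $b_j>0$, and let $\yr=0$, which is the output of the uniform law. If a probability measure $\nu$ on $P(n)$ had mean $-sn$ with $s>0$, then
\[
0\ge\int\Delta f_n\,\rd\nu=s\sum_jb_jn_j^2>0 .
\]
So the compact set $\{(n,-sn)\mid n\in\Sp,\ \lambda\le s\le\|\psi\|_\infty\}$ misses $\widehat\Sigma$, and (A) holds for every $\psi$. If $\psi(0)>\max\|\xi\|$, then every initial law is admissible. The controller therefore brings finitely many modes of any law below a prescribed tolerance within a prescribed time, whatever the barriers of $V$.
\end{example}

\section{Conclusion}\label{Sec:concl}

For Langevin dynamics on a closed manifold, the region in which funnel control works is governed by the geometry of the observables, and the potential enters only through the size of the gain. Tracking is feasible away from the trapping set, and for generic observables this region cannot be enlarged by any nonnegative proportional gain. With the temperature as a second input, all references in the convex hull of the range of the observables can be tracked.

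Several questions remain open. Our arguments use compactness, so they do not contain the result of~\cite{BN22} on $\R^d$. They also use a positive lower bound on the funnel width, so they do not settle the existence problem for exact moment tracking in~\cite{MGD26}. For expectations, the converse covers proportional feedback only, and we do not know which parts of $\Sigma$ are accessible to oscillating inputs at constant temperature. For finitely many replicas we obtain almost sure confinement, but no uniform bound on the input. Finally, the results concern tracking and give no mixing time for the remaining degrees of freedom.

\begin{thebibliography}{99}

\bibitem{BGL14} D.~Bakry, I.~Gentil, M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{Ban71} T.~F. Banchoff, The two-piece property and tight $n$-manifolds-with-boundary in $E^n$, Trans. Amer. Math. Soc. 161 (1971) 259--267.

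\bibitem{Ber21} T.~Berger, Funnel control of the Fokker--Planck equation for a multi-dimensional Ornstein--Uhlenbeck process, arXiv:2005.13377.

\bibitem{BIR21} T.~Berger, A.~Ilchmann, E.~P. Ryan, Funnel control of nonlinear systems, Math. Control Signals Systems 33 (2021) 151--194.

\bibitem{BN22} T.~Berger, F.~N\"uske, Funnel control for Langevin dynamics, arXiv:2211.07232.

\bibitem{ENS17} S.~Eberle, B.~Niethammer, A.~Schlichting, Gradient flow formulation and longtime behaviour of a constrained Fokker--Planck equation, Nonlinear Anal. 158 (2017) 142--167.

\bibitem{Ela26} K.~Elamvazhuthi, Noise-induced navigation in non-convex domains and compact manifolds, arXiv:2610.10949.

\bibitem{GP74} V.~Guillemin, A.~Pollack, \emph{Differential Topology}, Prentice-Hall, 1974.

\bibitem{HKS89} R.~Holley, S.~Kusuoka, D.~Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, J. Funct. Anal. 83 (1989) 333--347.

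\bibitem{IRS02} A.~Ilchmann, E.~P. Ryan, C.~J. Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002) 471--493.

\bibitem{KMP26} D.~Kalise, L.~M. Moschen, G.~A. Pavliotis, Feedback control and local convexification of Wasserstein gradient flows, arXiv:2603.13588.

\bibitem{KS66} S.~Karlin, W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{MGD26} E.~Lempereur, N.~Cuvelle-Magar, F.~Coeurdoux, S.~Mallat, E.~Vanden-Eijnden, MGD: Moment guided diffusion for maximum entropy generation, arXiv:2602.17211.

\bibitem{MLBD24} F.~Mehdifar, L.~Lindemann, C.~P. Bechlioulis, D.~V. Dimarogonas, Low-complexity control for a class of uncertain MIMO nonlinear systems under generalized time-varying output constraints, arXiv:2401.03997.

\bibitem{Pem90} R.~Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990) 698--712.

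\bibitem{Rot81} O.~S. Rothaus, Diffusion on compact Riemannian manifolds and logarithmic Sobolev inequalities, J. Funct. Anal. 42 (1981) 102--109.

\bibitem{WTAH25} W.~Wang, A.~M.~H. Teter, M.~Arcak, A.~Halder, Set invariance with probability one for controlled diffusion: score-based approach, arXiv:2507.22385.

\end{thebibliography}

\end{document}
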